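# Order-optimal all-or-none adoption of coordinated control updates over acknowledged links with loss rates below one half

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the last step of a distributed model predictive control (MPC) scheme. Within $T$ rounds of lossy communication, the members must all adopt a newly computed global variable or all discard it, and any member may veto. We consider a fixed connected network of at least three members, whose links fail independently with probabilities below $1/2$ and whose link outcomes are known at both ends. Among all protocols that adopt an approved update with a prescribed probability, we determine the least probability of a split decision up to a factor independent of $T$. It is of the same order as the probability that a message flooded from both ends of the best link misses some member. For a common loss rate $\rho$ it is $\Theta(T^m\rho^{fT})$, where $f$ is the largest edge connectivity obtainable by contracting one link and $m$ counts nested cuts. For a common $\rho\le 1/2$, we also find the exact tradeoff between the exponents of split decisions and missed updates. The threshold $1/2$ cannot be raised for general graphs.

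## 1. Introduction

Coordinated control schemes often compute a common decision variable by distributed optimization. Gautam et al. [1] do so in an MPC setting. They use dual averaging [2] over links with independent failures, and they divide a fixed time budget between computation and communication. Two features of their scheme motivate this work. First, after every round each member knows which of its bidirectional links worked [1, Section 3.3]. Second, a new value of the global variable $\vartheta$ is adopted only if it passes a network-wide check [1, Section 4]. Their closed-loop analysis takes it for granted that all members reach the same verdict, although the check must itself run over the lossy links before a deadline. We ask how reliable this verdict can be made, and how much the link acknowledgements help.

Without acknowledgements, certain agreement is impossible even for two parties, as the coordinated attack problem shows [3]. Skeen and Stonebraker [4] showed that returning undeliverable messages lets two sites survive a partition, but does not protect against partitions into more groups. Against adversarial losses, the best disagreement probability after $T$ rounds is of order $1/T$ [5,6].

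The closest work on random losses is by Fraigniaud, Patt-Shamir and Rajsbaum. In [7] they treat independent one-way losses on a complete graph and prove their algorithms optimal for two processes. In [8] they treat all-or-nothing broadcasts and give, among other results, a cut characterization of the optimal one-round error. Flooding-based consensus in random dynamic networks is analyzed in [9]. Bajović et al. [10] show that the large-deviation exponent of linear averaging under link failures is a minimum cut. For crash faults, consensus time on a general graph is tied to broadcast time in [11]. We are not aware of an earlier determination of the optimal disagreement probability on a general graph with random losses.

In this paper, we obtain the following results for a fixed network with independent link failures.

- If all loss rates are below $1/2$, the optimal split probability at a fixed adoption probability is $\Theta(T^m r^T)$, for explicit cut parameters $r$ and $m$ (Proposition 5). The lower bound allows shared randomness and messages of any size.
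- With acknowledged links and a common loss rate $\rho$, we have $r=\rho^f$, where $f$ is the largest edge connectivity of the graph with one link contracted. This can exceed the edge connectivity by an arbitrarily large factor. Hence the verdict on an update can have a much better exponent than the averaging that produced it.
- With acknowledged links and a common $\rho\le1/2$, the tradeoff between the exponents of split decisions and missed updates has a closed form (Proposition 6).
- For loss rates below $1/2$, the same method gives the optimal order of the $T$-round consensus error in the models of [7] and [8], for every fixed number of processes (Proposition 8).

Our protocol is a variant of two-phase commit [3] that uses acknowledgements in the spirit of [4]. Most of the work is in the lower bounds. They make the valency arguments of [12,13] quantitative, using random paths of bounded congestion as in [14].

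Section 2 sets up the problem and Section 3 contains the protocol and the bounds. Section 4 returns to the MPC scheme, Section 5 gives examples, and Section 6 concludes.

*Notations:* $|J|$ is the length of an interval $J$ or the size of a finite set. $\lambda(\mathcal G)$ is the edge connectivity of a graph $\mathcal G$. $\mathcal G/e$ is $\mathcal G$ with the edge $e$ contracted and parallel edges kept. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the network, the loss rates and other fixed parameters, but not on the number of rounds.

## 2. All-or-none adoption problem setup

### 2.1. Communication model

The system has a set of members $\mathcal N=\{1,\dots,N\}$ and a finite set of links $\mathcal E$. Each link $e$ has nonempty sets $I_e$ of transmitters and $O_e$ of receivers. At the start of a round, every member forms its messages from its current state. If $e$ works, every member of $O_e$ receives the messages of all members of $I_e$. If $e$ fails, the members of $O_e$ observe an erasure. Members outside $O_e$ observe nothing about $e$ in that round.

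Our main case is the **acknowledged link** of [1], for which $I_e=O_e=\{i,j\}$ is an edge of a graph $\mathcal G$. The notation also covers the **one-way link** of [7], with $I_e=\{i\}$ and $O_e=\{j\}$, and the **broadcast link** of [8], with $I_e=\{i\}$ and $O_e=\mathcal N\setminus\{i\}$.

The cut of a set $S\subseteq\mathcal N$ is
$$\partial S=\{e:\ O_e\cap S\neq\emptyset,\ I_e\not\subseteq S\}.$$
We make the following assumptions.

**A1** Link $e$ fails with probability $\rho_e\in(0,1)$, independently over links and rounds.

**A2** $\partial S\ne\emptyset$ for every nonempty $S\neq\mathcal N$, and $O_e\ne\mathcal N$ for every $e$.

For acknowledged links, A2 says that $\mathcal G$ is connected and $N\ge3$.

A *pattern* $\omega\in\{0,1\}^{\mathcal E}$ records the links that work in one round, and $P(\omega)$ is its probability. It *kills* $C\subseteq\mathcal E$ if all links of $C$ fail in it. This event has probability $\rho(C)=\prod_{e\in C}\rho_e$, and $P_C$ denotes $P$ conditioned on it.

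### 2.2. Adoption protocols

Each member starts with a private vote in $\{0,1\}$. After $T$ rounds, member $i$ outputs $y_i=1$ (adopt) or $y_i=0$ (discard). The members may share a random seed that is independent of the votes and the links. A protocol is *safe* if, whenever some vote is $0$, almost surely nobody adopts. When all votes are $1$, we define
$$P_{\rm adopt}=\Pr(\text{all } y_i=1),\qquad P_{\rm miss}=1-P_{\rm adopt},\qquad P_{\rm split}=\Pr(\text{the } y_i \text{ are not all equal}).$$

There are finitely many vote vectors and pattern sequences, so almost every value of the seed gives a safe deterministic protocol. Our lower bounds are linear in these probabilities. It therefore suffices to prove them for deterministic protocols.

For a deterministic protocol, a *configuration* $z$ consists of the number of remaining rounds and the states of all members. We write $z\omega$ for its successor under the pattern $\omega$, and $\varepsilon(z)$ for the probability of a split starting from $z$. While rounds remain, $\varepsilon(z)=\sum_\omega P(\omega)\varepsilon(z\omega)$.

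### 2.3. Cut parameters

Let
$$r_e=\max\{\rho(\partial S):\ \emptyset\ne S\subseteq\mathcal N\setminus O_e\},\qquad r=\min_e r_e. \tag{1}$$
By A2, $0<r<1$. A *tight chain of length $j$* is a sequence of nonempty sets $S_0\subset\dots\subset S_j$ such that $\rho(\partial S_l)=r$ for all $l$ and consecutive sets have different cuts. The last condition is automatic for acknowledged links.

For a link with $r_e=r$, let $m_e$ be the largest length of a tight chain inside $\mathcal N\setminus O_e$. Put
$$m=\min\{m_e:\ r_e=r\}. \tag{2}$$

**Remark 1.** For acknowledged links with a common loss rate $\rho$, we have $r_e=\rho^{f_e}$ with $f_e=\lambda(\mathcal G/e)$. Hence $r=\rho^f$ with $f=\max_e f_e$. The inequality $f>\lambda(\mathcal G)$ holds exactly when some link lies in every minimum cut. If each edge is replaced by two independent one-way links, then $r=\rho^{\lambda(\mathcal G)}$, because one side of a minimum cut avoids any given receiver.

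## 3. Optimal adoption over lossy links

### 3.1. The pivot protocol

In *flooding*, every member that holds a message repeats it in every round. Let $F_e(k)$ be the probability that a message initially held by $O_e$ has not reached all members after $k$ rounds.

**Lemma 1.** *Suppose that $\rho(\partial S)\le q$ for all nonempty sets $S$ of initially uninformed members. Then flooding is incomplete after $k$ rounds with probability $O((k+1)^Nq^k)$. If $r_e=r$, then $F_e(k)=O((k+1)^{m_e}r^k)$.*

**Proof.** The uninformed set is a decreasing Markov chain that stays at $U$ with probability $\rho(\partial U)$. There are finitely many possible sequences $U_0\supset\dots\supset U_l\neq\emptyset$ of visited sets. Each contributes at most
$$\sum_{k_0+\dots+k_l=k-l}\ \prod_{i=0}^l\rho(\partial U_i)^{k_i}.$$
If all the bases are at most $q$, and at most $d+1$ of them equal $q$, this sum is $O((k+1)^dq^k)$. The first claim follows.

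When the chain leaves $U_i$, some link of $\partial U_i$ has worked. All its receivers are then informed, so this link belongs to no later cut. Thus the visited sets with $\rho(\partial U_i)=r$ form a tight chain, and there are at most $m_e+1$ of them. □

The *pivot protocol* with link $e$ and deadline $\tau\le T$ runs as follows.

1. All votes are flooded.
2. A *pivot* occurs in round $t\le\tau$ if $e$ works and one of its transmitters knew at the start of the round that all votes are $1$. All members of $O_e$ then adopt and flood the message "adopt".
3. Any other member adopts if and only if it receives this message.

On an acknowledged link, the two ends decide simultaneously. The decision therefore never has to cross that link afterwards.

**Proposition 2.** *Under A1–A2, the pivot protocol is safe and satisfies $P_{\rm split}\le F_e(T-\tau)$. For each $\xi<1$, there is a $\tau$ such that $P_{\rm adopt}\ge\xi$ for all large $T$.*

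**Proof.** No pivot occurs if a vote is $0$, and nobody adopts without a pivot. After the first pivot at least $T-\tau$ rounds remain, and their patterns are independent of the past. This gives the bound on $P_{\rm split}$. By A1–A2, when all votes are $1$, the probability of no pivot tends to zero as $\tau$ grows. For fixed $\tau$, $F_e(T-\tau)\to0$ as $T\to\infty$. □

### 3.2. Lower bounds

We begin with a statement about a single round. A *walk* is a finite sequence of patterns in which consecutive patterns differ in one link. The constant in the next lemma matters, because any loss would be raised to the power $T$.

**Lemma 3.** *Let all $\rho_e\le1/2$, and let $C,C'\subseteq\mathcal E$ satisfy $\rho(C),\rho(C')\ge q>0$. There is a random walk whose first pattern has law $P_C$, whose last pattern has law $P_{C'}$, and for which*
$$\Pr(\text{the walk visits }\omega)\le P(\omega)/q\quad\text{for all }\omega. \tag{3}$$
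*If all $\rho_e<1/2$, then (3) is strict unless $\omega$ kills a set $K\in\{C,C'\}$ with $\rho(K)=q$.*

**Proof.** If $C=C'$, use a single pattern drawn from $P_C$. Otherwise, let the links of $C\cap C'$ fail throughout. Draw the links outside $C\cup C'$ from $P$ and keep them fixed.

Describe the remaining links by a pair $(x,y)$, with $x$ on $C\setminus C'$ and $y$ on $C'\setminus C$. Let $\pi,\pi'$ be their product laws, and put $\alpha=\pi(0)$ and $\beta=\pi'(0)$. By symmetry, assume $\alpha\le\beta$. Then $\alpha<1$.

With probability $\alpha$, set $(X,Y)=(0,0)$. Otherwise, draw independently
$$X\sim\frac{\pi-\alpha\mathbf 1_{\{0\}}}{1-\alpha},\qquad Y\sim\frac{\pi'-\alpha\mathbf 1_{\{0\}}}{1-\alpha}.$$
The marginal laws are $\pi$ and $\pi'$. Fix an order of the links. Start at $(0,Y)$ and switch on the working links of $X$ in increasing order. Then switch off those of $Y$ in decreasing order, ending at $(X,0)$. The endpoints have the required laws.

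Call $x\neq0$ a *prefix* of $X$ if the two agree up to and including the last working link of $x$. The $\pi$-mass of such $X$ is $\pi(x)u(x)$, where $1/u(x)$ is the product of the loss rates of the later links in $C\setminus C'$. Define $u'(y)$ likewise. With $\bar\rho=\max_e\rho_e$, we have
$$u(x)\le\bar\rho/\alpha,\qquad u'(y)\le\bar\rho/\beta\le\bar\rho/\alpha.$$
Let $v(x,y)$ be the probability of visiting $(x,y)$. There are three cases.

(i) A pair $(0,y)$ can only be the starting point. So $v(0,y)=\pi'(y)=\pi(0)\pi'(y)/\alpha$.

(ii) A pair $(x,0)$ with $x\ne0$ is visited when $X=x$, or when $Y=0$ and $x$ is a prefix of $X\neq x$. So
$$v(x,0)=\pi(x)\Big[1+(u(x)-1)\frac{\beta-\alpha}{1-\alpha}\Big]\le\frac{\pi(x)\beta}{\alpha},$$
and the inequality is strict if $\beta>\alpha$.

(iii) A pair with $x,y\ne0$ is visited when $Y=y$ and $x$ is a prefix of $X$, or when $X=x$ and $y$ is a prefix of $Y$. So
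$$v(x,y)=\pi(x)\pi'(y)\frac{u(x)+u'(y)-1}{1-\alpha}\le\pi(x)\pi'(y)\frac{2\bar\rho/\alpha-1}{1-\alpha}\le\frac{\pi(x)\pi'(y)}{\alpha},$$
and the last inequality is strict if $\bar\rho<1/2$.

Since $\alpha\,\rho(C\cap C')=\rho(C)$, a pattern $\omega$ is visited with probability at most $P(\omega)/\rho(C)\le P(\omega)/q$. When $\bar\rho<1/2$, equality requires $\rho(C)=q$, together with either case (i) or case (ii) with $\beta=\alpha$. In the first event $\omega$ kills $C$. In the second, it kills $C'$ and $\rho(C')=q$. □

For a deterministic protocol, a set $C\subseteq\mathcal E$ and a member $i$, define
$$a_{C,i}(z)=\Pr(y_i=1\mid\text{start at }z,\ C\text{ is killed in all remaining rounds}).$$
While $\partial S$ is killed, the members of $S$ receive messages only from $S$. Hence, for $i\in S$, the value $a_{\partial S,i}(z)$ depends only on the number of remaining rounds and the states of the members of $S$. We say that it is *local to $S$*.

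**Proposition 4.** *Let A1 hold with all $\rho_e\le1/2$. Let $q\in(0,1]$ be such that every link $e$ has a nonempty set $S\subseteq\mathcal N\setminus O_e$ with $\rho(\partial S)\ge q$. If $k$ rounds remain at $z$ and $\rho(C),\rho(C')\ge q$, then*
$$\varepsilon(z)\ge q^k\,|a_{C,i}(z)-a_{C',i'}(z)|\quad\text{for all } i,i'. \tag{4}$$
*If A2 also holds, every safe protocol satisfies*
$$P_{\rm split}\ge r^TP_{\rm adopt}. \tag{5}$$

**Proof.** Let $J(z)$ be the smallest interval containing all $a_{C,i}(z)$ with $\rho(C)\ge q$. We show $\varepsilon(z)\ge q^k|J(z)|$ by induction on $k$. For $k=0$, the values are the outputs, so $|J(z)|=\varepsilon(z)$.

Let $k\ge1$. If $\omega$ and $\omega'$ differ only in $e$, the members outside $O_e$ have the same states in $z\omega$ and $z\omega'$. By hypothesis, one of the values defining $J$ is local to a set outside $O_e$. So $J(z\omega)$ and $J(z\omega')$ intersect.

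Along any walk, the union of the intervals $J(z\omega)$ is therefore an interval. Also, $a_{C,i}(z)$ is the $P_C$-average of $a_{C,i}(z\omega)$. The walk of Lemma 3 now gives
$$|a_{C,i}(z)-a_{C',i'}(z)|\le\mathbb E\sum_{\omega\text{ visited}}|J(z\omega)|\le\sum_\omega\frac{P(\omega)}{q}\cdot\frac{\varepsilon(z\omega)}{q^{k-1}}=\frac{\varepsilon(z)}{q^k}.$$

For (5), take $q=r$ and let $z_0$ be the initial configuration with all votes $1$. Choose a nonempty $S\ne\mathcal N$ with $\rho(\partial S)\ge r$, and let $i\in S$. Changing a vote outside $S$ to $0$ does not affect $a_{\partial S,i}$, so safety gives $a_{\partial S,i}(z_0)=0$. On the other hand, $a_{\emptyset,i}(z_0)\ge P_{\rm adopt}$. □

Propositions 2 and 4 identify the optimal exponent. Flooding also loses a polynomial factor, because a message can be delayed at several nested cuts in succession. Our main result shows that every protocol loses the same factor.

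**Proposition 5.** *Let A1–A2 hold with all $\rho_e<1/2$. There is a $c>0$, depending only on the network and the loss rates, such that every safe $T$-round protocol satisfies*
$$P_{\rm split}\ge P_{\rm adopt}\;r^T\sum_{l=0}^m c^l\binom Tl. \tag{6}$$
*Consequently, for fixed $\xi\in(0,1)$ and $T\to\infty$,*
$$\inf\{P_{\rm split}:\ \text{safe protocols with } P_{\rm adopt}\ge\xi\}=\Theta(T^mr^T)=\Theta\big(\min_eF_e(T)\big), \tag{7}$$
*and a pivot protocol attains this order.*

**Proof.** We extend the induction of Proposition 4 to failure sequences in which the killed cut moves inward along a tight chain.

*Step 1: constants.* Let
$$p_0=\min_\omega P(\omega),\qquad r'=\min\{\rho(C):\rho(C)>r\},\qquad\gamma=1-r/r'.$$
There are finitely many triples $(C,C',\omega)$. So there is an $s\in(0,1)$ such that, whenever Lemma 3 with $q=r$ asserts a strict inequality, the visit probability is at most $(1-s)P(\omega)/r$. Choose $c\in(0,\gamma]$ so small that
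$$(1+c)\Big(1-s+\frac{c}{\gamma p_0}\Big)+\frac{2c}{\gamma p_0}\le1. \tag{8}$$
Put $b_j(k)=\sum_{l=0}^jc^l\binom kl$. For $j,k\ge1$,
$$b_j(k)=b_j(k-1)+c\,b_{j-1}(k-1)\le(1+c)\,b_j(k-1).$$
Define $\theta_{j,k}=c\,b_{j-1}(k-1)/(\gamma\, b_j(k))$. Then
$$\theta_{j,k}\le c/\gamma\le1,\qquad1-\gamma\theta_{j,k}=b_j(k-1)/b_j(k). \tag{9}$$

*Step 2: values attached to tight chains.* Let $\sigma=(S_0,\dots,S_j)$ be a tight chain. Put $C_\sigma=\partial S_j$, and let $i$ be the smallest member of $S_0$. If $j=0$, set $a_\sigma=a_{C_\sigma,i}$.

If $j\ge1$, let $\sigma^-=(S_0,\dots,S_{j-1})$. Let $\omega_\sigma$ be the pattern whose set of failed links is exactly
$$Z_\sigma=\{e:\ O_e\cap S_{j-1}\ne\emptyset,\ I_e\not\subseteq S_j\}.$$
This set lies in both $\partial S_{j-1}$ and $\partial S_j$. These two cuts differ, so $\rho(Z_\sigma)>r$. Set $a_\sigma(z)=y_i$ if no rounds remain. If $k\ge1$ rounds remain, set
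$$a_\sigma(z)=(1-\theta_{j,k})\,\mathbb E_{\omega\sim P_{C_\sigma}}a_\sigma(z\omega)+\theta_{j,k}\,a_{\sigma^-}(z\omega_\sigma). \tag{10}$$
Under $\omega_\sigma$, the members of $S_{j-1}$ hear only from $S_j$. By induction, $a_\sigma$ is therefore local to $S_j$.

A *scenario of level $j$* is either a tight chain of length $j$ or a *loose pair* $\sigma=(C,i)$ with $\rho(C)>r$. For a loose pair, put $C_\sigma=C$ and $a_\sigma=a_{C,i}$. This value satisfies (10) with $a_{\sigma^-}(z\omega_\sigma)$ replaced by $\mathbb E_{\omega\sim P_C}a_\sigma(z\omega)$.

Let $J_j(z)$ be the smallest interval containing the values of all scenarios of level $j$. For $j\le m$, these intervals have two properties.

(a) Every $J_j(z)$ contains $a_{\emptyset,1}(z)$.

(b) If $\omega$ and $\omega'$ differ only in $e$, then $J_j(z\omega)$ and $J_j(z\omega')$ intersect.

To see (b), we need a scenario of level $j$ whose value is local to a set outside $O_e$. If $r_e>r$, there is such a loose pair. If $r_e=r$, there is such a tight chain, because $m_e\ge m\ge j$.

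*Step 3: induction.* We claim that, for $j\le m$ and $k$ remaining rounds,
$$\varepsilon(z)\ge r^k\,b_j(k)\,|J_j(z)|. \tag{11}$$
The case $j=0$ follows from (4), and the case $k=0$ is immediate. Let $j,k\ge1$, assume (11) at all levels for $k-1$, and write $\theta=\theta_{j,k}$.

Take two scenarios $\sigma,\sigma'$ of level $j$. Let $\Sigma$ be the set of patterns that kill some $K\in\{C_\sigma,C_{\sigma'}\}$ with $\rho(K)=r$. We compare the two terms of (10) separately.

For the terms of weight $1-\theta$, we use the walk of Lemma 3. It visits $\omega$ with probability at most $P(\omega)/r$ on $\Sigma$, and at most $(1-s)P(\omega)/r$ off $\Sigma$.

For the terms of weight $\theta$, we first replace the value $a_{\sigma^-}(z\omega_\sigma)$ of each chain by $a_{\emptyset,1}(z\omega_\sigma)$. By (a), the new value lies in $J_j(z\omega_\sigma)$ and the error is at most $|J_{j-1}(z\omega_\sigma)|$. Each of the two terms is now an average of points of $J_j(z\omega)$ over an endpoint $\omega$. The endpoint is $\omega_\sigma$ for a chain, and has law $P_{C_\sigma}$ for a loose pair.

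Join each endpoint to the all-working pattern by switching on its failed links one at a time. This gives a second walk between the two endpoints. Its visits to $\Sigma$ are as follows.

- On the part belonging to a chain $\sigma$, the failed links lie in $Z_\sigma$. Since $\rho(Z_\sigma)>r$, this part avoids $\Sigma$. In particular, $\omega_\sigma\notin\Sigma$.
- If both scenarios are loose, $\Sigma$ is empty.
- If $\sigma$ is a chain and $\sigma'$ is loose, switch on the links of $C_\sigma$ first in the part belonging to $\sigma'$. Then only its endpoint can lie in $\Sigma$.

So the second walk visits $\omega\in\Sigma$ with probability at most $P(\omega)/r'=(1-\gamma)P(\omega)/r$. Off $\Sigma$, we use the trivial bound $1\le P(\omega)/(rp_0)$.

Apply (b) along both walks, and apply the induction hypothesis at levels $j$ and $j-1$. This gives
$$r^k|a_\sigma(z)-a_{\sigma'}(z)|\le\sum_\omega P(\omega)\,\varepsilon(z\omega)\,w(\omega),$$
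where
$$w(\omega)=\begin{cases}\dfrac{1-\gamma\theta}{b_j(k-1)},&\omega\in\Sigma,\\[3mm]\dfrac{1-s+\theta/p_0}{b_j(k-1)}+\dfrac{2\theta}{p_0\,b_{j-1}(k-1)},&\omega\notin\Sigma.\end{cases}$$
The last summand accounts for the at most two replacement errors. By (9), $w=1/b_j(k)$ on $\Sigma$. Off $\Sigma$, the product $b_j(k)w$ is at most the left side of (8). Hence $w\le1/b_j(k)$ everywhere, which proves (11).

*Step 4: conclusion.* As in the proof of (b), some scenario of level $m$ is local to a proper subset of $\mathcal N$. By safety, its value at $z_0$ is $0$. Together with (a), this gives $|J_m(z_0)|\ge P_{\rm adopt}$, and (6) follows.

Lemma 1 and Proposition 2, applied to a link attaining (2), give the matching upper bound. They also give $\min_eF_e(T)=O(T^mr^T)$. Finally, applying (6) to the pivot protocol on an arbitrary link $e$, with $\tau$ fixed, shows that $F_e(T)$ is at least a constant times $T^mr^T$. □

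### 3.3. Optimizing the tradeoff between split decisions and missed updates

An early pivot deadline makes splits rare but discards more good updates. We now determine this tradeoff for acknowledged links with a common loss rate $\rho$. Write $\lambda=\lambda(\mathcal G)$. Label the links $e_1,e_2,\dots$ so that the numbers $f_j=\lambda(\mathcal G/e_j)$ are non-increasing.

For every nonempty $S\ne\mathcal N$,
$$f_e>|\partial S|\ \Longrightarrow\ e\in\partial S, \tag{12}$$
since otherwise one side of the cut would avoid $e$. In particular, at most $\lambda$ links have $f_e>\lambda$.

A pair $(A,B)$ of non-negative numbers is *achievable* if there are safe $T$-round protocols with
$$P_{\rm miss}\le\rho^{AT-o(T)}\quad\text{and}\quad P_{\rm split}\le\rho^{BT-o(T)}.$$

**Proposition 6.** *Let A1–A2 hold with acknowledged links and a common $\rho\le1/2$. For $B\le\lambda$, the largest achievable $A$ is $\lambda$. For $B>\lambda$, let $n$ be the number of links with $f_j>B$. Then the largest achievable $A$ is*
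$$A^*(B)=B-(B-n)\prod_{j=1}^n\Big(1+\frac1{f_j-j}\Big). \tag{13}$$

**Proof.** Suppose that each member adopts on learning by flooding that all votes are $1$. By Lemma 1, this achieves $(\lambda,\lambda)$. If a minimum cut is killed in every round, safety forces a miss, so $A\le\lambda$. This settles $B\le\lambda$.

Let $B>\lambda$, so that $n\le\lambda$. Define $u_{n+1}=1$ and, if $n\ge1$,
$$u_n=\frac{B-n}{f_n-n},\qquad u_j=u_{j+1}\frac{f_{j+1}-j}{f_j-j}\quad(1\le j<n).$$
Put $\tau_j=\lfloor(1-u_j)T\rfloor$. Then $\tau_n\le\dots\le\tau_1$, and links with equal $f_j$ have equal $\tau_j$.

For $j\le n$, call $e_j$ *open* in rounds $1,\dots,\tau_j$. Let $M(t)$ be the number of open links summed over rounds $1,\dots,t$. Then
$$M(\tau_j)=T\sum_{l=j}^nl\,(u_{l+1}-u_l)+O(1).$$
The recursion gives $\sum_{l=j}^nl(u_{l+1}-u_l)+f_ju_j=B$, by downward induction on $j$. For $n\ge1$, it also gives $f_1u_1=B-A^*(B)$. Therefore
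$$M(\tau_j)+f_j(T-\tau_j)=BT+O(1),\qquad M(T)=A^*(B)\,T+O(1). \tag{14}$$
The second relation also holds for $n=0$, when $M(T)=A^*(B)=0$.

*Achievability.* Run the pivot protocol, allowing a pivot on any open link. By Lemma 1, the flooding of the votes is unfinished after $t'$ rounds with probability at most $T^{O(1)}\rho^{\lambda t'}$. Once it has finished, a pivot is avoided only if all open links fail. We sum over the finishing time and use $M(t')\le\lambda t'$ to get
$$\Pr(\text{no pivot in rounds }1,\dots,t)\le T^{O(1)}\rho^{M(t)}.$$
By Lemma 1 again, a first pivot on $e_j$ in round $t\le\tau_j$, followed by a split, has probability at most
$$T^{O(1)}\rho^{M(t-1)+f_j(T-t)}.$$
The exponent decreases in $t$ because $f_j>\lambda\ge n$. By (14), it is at least $BT-O(1)$. A miss is either a split or the absence of a pivot, and $A^*(B)\le B$. So $(A^*(B),B)$ is achievable.

*Converse.* For $\varphi>\lambda$, let $K(\varphi)=\{e:f_e>\varphi\}$. Suppose that $C\supseteq K(\varphi)$, $|C|\le\lambda$, and $k$ rounds remain at $z$. We claim that
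$$\varepsilon(z)\ge\rho^{\varphi k}\,|a_{C,i}(z)-a_{K(\varphi),i}(z)|. \tag{15}$$
To prove this, condition on $K(\varphi)$ being killed in all $k$ rounds. This event has probability $\rho^{|K(\varphi)|k}$ and in effect deletes these links. Every other link is avoided by a set $S$ with $|\partial S|\le\varphi$, and $\partial S\supseteq K(\varphi)$ by (12). So (4) applies to the reduced network with $q=\rho^{\varphi-|K(\varphi)|}$, and (15) follows. Here we use the fact that (4) does not require connectivity.

Let $\varphi_0=B$, and let $\varphi_1<\dots<\varphi_L$ be the distinct values among $f_1,\dots,f_n$. Put $K_l=K(\varphi_l)$, so that $K_L=\emptyset$. Let $K_{-1}$ be a minimum cut, which contains $K_0$ by (12). Put $t_{-1}=t_0=0$. For $l\ge1$, let $t_l$ be the common deadline of the links with $f_j=\varphi_l$.

For $-1\le l\le L$, let $H_l$ be the event that all open links fail in rounds $1,\dots,t_l$ and that $K_l$ is killed in all later rounds. With all votes equal to $1$, put $g_l=\Pr(y_1=1\mid H_l)$. Safety gives $g_{-1}=0$.

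For $l\ge0$, the events $H_{l-1}$ and $H_l$ impose the same condition on the first $t_l$ rounds, and this condition has probability $\rho^{M(t_l)}$. Afterwards they kill $K_{l-1}$ and $K_l$, respectively. Apply (15) after round $t_l$, average over the histories that meet the condition, and use (14). This gives
$$P_{\rm split}\ge\rho^{M(t_l)+\varphi_l(T-t_l)}|g_l-g_{l-1}|=\rho^{BT+O(1)}|g_l-g_{l-1}|.$$
Also, $P_{\rm miss}\ge\Pr(H_L)(1-g_L)=\rho^{M(T)}(1-g_L)$. Since $1=(1-g_L)+\sum_{l=0}^L(g_l-g_{l-1})$, we obtain
$$\rho^{-A^*(B)T}P_{\rm miss}+\rho^{-BT}P_{\rm split}\ge c_B>0, \tag{16}$$
with $c_B$ independent of $T$ and of the protocol.

Now let $(A,B)$ be achievable. Applying (16) at any $B'\in(\lambda,B)$ gives $A\le A^*(B')$. The function $A^*$ is continuous, because at $B=f_j$ we have $(B-j)(1+1/(f_j-j))=B-(j-1)$. Letting $B'\uparrow B$ completes the proof. □

### 3.4. Higher loss rates and binary consensus

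The restriction on the loss rates cannot be dropped in general. For a large class of graphs, however, the exponent remains valid at every loss rate.

**Proposition 7.** *Let A1–A2 hold with acknowledged links and a common loss rate $\rho$.*

*(a) On the path with three members, (5) fails for every $\rho>1/2$ and all large $T$.*

*(b) If $\mathcal G$ has five disjoint nonempty sets $S$ with $|\partial S|=\lambda$, then $r=\rho^\lambda$ and (5) holds for every $\rho\in(0,1)$.*

**Proof.** (a) Here $r=\rho$. We adapt the two-process value-swapping idea of [7]. The two leaves hold tentative decisions, initially $0$. The centre always knows both, because it observes both links.

In the first $\tau$ rounds, the centre orders the leaves to switch to $1$ once it knows that all votes are $1$. In later rounds, it sends each leaf the other leaf's current value, which the leaf takes on receipt. At the end, each leaf outputs its own value and the centre outputs that of the first leaf.

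This protocol is safe, and $P_{\rm adopt}\ge1/2$ for a suitable fixed $\tau$. After round $\tau$, agreement persists. Disagreement survives a round only if both links work or both fail. Hence $P_{\rm split}\le(\rho^2+(1-\rho)^2)^{T-\tau}$, and $\rho^2+(1-\rho)^2<\rho$ for $\rho>1/2$.

(b) Any two links touch at most four members, so one of the five sets avoids both. In particular, $r=\rho^\lambda$. Repeat the proof of Proposition 4 with $q=\rho^\lambda$, using only the five cuts and $\emptyset$ as the sets $C$. A step of a walk may now change two links.

If $C$ or $C'$ is empty, the walk of Lemma 3 satisfies (3) for every $\rho$, because case (iii) does not occur. Otherwise, pair the links of $C\setminus C'$ with those of $C'\setminus C$. Start from $\omega\sim P_C$ and exchange the two outcomes within one pair at a time. The last pattern has law $P_{C'}$. Each visited pattern has the same probability as $\omega$ and determines $\omega$, so (3) holds. □

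In *binary consensus*, safety is replaced by the requirement that, if all inputs are equal, all members output that input. The error of a protocol is its largest split probability over the inputs.

**Proposition 8.** *Let A1–A2 hold.*

*(a) With one-way links and all $\rho_e<1/2$, the optimal $T$-round consensus error is $\Theta(T^mr^T)$. On the complete network with $N\ge3$ and a common $\rho<1/2$, it is $\Theta(T\rho^{(N-1)T})$.*

*(b) With one broadcast link per member and a common $\rho\le1/2$, it is $\Theta(\rho^{(N-1)T})$.*

**Proof.** For $0\le i\le N$, let $z^i$ be the initial configuration in which exactly the members $1,\dots,i$ have input $1$. Each member $i$ is a receiver of some link, so some scenario of level $m$ is local to a set avoiding $i$. Hence $J_m(z^{i-1})$ and $J_m(z^i)$ intersect. Also $J_m(z^0)=\{0\}$ and $J_m(z^N)=\{1\}$. The proof of (11) did not use safety, so
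$$\sum_{i=1}^{N-1}\varepsilon(z^i)\ge r^Tb_m(T).$$
When all $\rho_e\le1/2$, the same argument with the intervals of Proposition 4 gives the lower bound $r^T$.

(a) For the upper bound, flood the input of the receiver of a link attaining (2). Members output this value if it reaches them, and their own input otherwise. Lemma 1 bounds the error. On the complete network, $|\partial S|=|S|(N-|S|)$, so $r=\rho^{N-1}$ and $m=1$.

(b) Here $r=\rho^{N-1}$. Let all members broadcast their full histories. Let $t$ be the first round with a successful broadcast, and let $v$ be the input of the lowest-numbered successful sender in that round. A member can determine $v$ once it hears any other member after round $t$. It outputs $v$ in that case, and its own input otherwise. The error is at most
$$N\Big(\rho^{NT}+\sum_{t=1}^T\rho^{N(t-1)}\rho^{(N-1)(T-t)}\Big)=O(\rho^{(N-1)T}).\qquad\square$$

## 4. Application to model predictive coordinated control

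In the scheme of [1], keeping the current plan for $\vartheta$ is always feasible, by invariance of the local constraint sets. A missed update in which all members keep that plan only costs performance. A split leaves the members with different plans, which the closed-loop analysis does not cover.

The pivot protocol implements the acceptance check as follows. One member floods its running average as the candidate. Each member then floods a feasibility flag and the change in its local cost. An end of the pivot link regards the candidate as approved once it holds all $N$ reports and they pass the test.

An adopted candidate is then feasible for every member, and each update splits with probability at most $F_e(T-\tau)$. Over $n_u$ updates, all members use the same $\vartheta$ throughout with probability at least $1-n_uF_e(T-\tau)$. On this event, the system follows the scheme of [1] with some updates skipped.

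**Proposition 9.** *Let A1–A2 hold with all $\rho_e<1/2$, and fix $\xi\in(0,1)$. As $\zeta\to0$, the least number of rounds in which a safe protocol can achieve $P_{\rm adopt}\ge\xi$ and $P_{\rm split}\le\zeta$ is*
$$T^*(\zeta)=\frac{\log(1/\zeta)+m\log\log(1/\zeta)}{\log(1/r)}+O(1). \tag{17}$$

**Proof.** By (6), any such $T$ satisfies $T\log(1/r)\ge\log(1/\zeta)+m\log T-O(1)$. This implies $\log T\ge\log\log(1/\zeta)-O(1)$, and substituting back gives the lower bound. By (7), the pivot protocol meets both requirements when the constant in (17) is large enough. □

Suppose that the check is run after the optimization. Let $\kappa$ be the number of iterations and $\eta$ the number of averaging rounds per iteration. Let $\delta_I$ be the duration of a round and $\delta_T$ the time budget, both in units of one computation step. The time constraint (26b) of [1] then becomes
$$\kappa(\eta\delta_I+1)+\delta_I\,T^*(\zeta)\le\delta_T.$$
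The search over $\kappa$ and $\eta$ proceeds as before with the reduced budget.

## 5. Illustrative examples

For a common $\rho<1/2$ and acknowledged links, (7) gives the following orders.

| Graph | $\lambda$ | $f$ | Optimal split probability |
|---|---|---|---|
| Path, $N\ge3$ | $1$ | $1$ | $\Theta(T^{\lceil N/2\rceil-2}\rho^T)$ |
| Ring, $N\ge3$ | $2$ | $2$ | $\Theta(T^{N-3}\rho^{2T})$ |
| Complete graph, $N\ge3$ | $N-1$ | $N-1$ | $\Theta(\rho^{(N-1)T})$ |
| Two cliques of size $d\ge3$ joined by a bridge | $1$ | $d-1$ | $\Theta(T\rho^{(d-1)T})$ |

On the complete graph, acknowledgements save a factor of order $T$ compared with independent one-way links. On the last graph, they multiply the exponent by $d-1$.

For a numerical illustration, take eight members in two cliques of four, with the bridge as the pivot link. Consider the number of uninformed members in one clique during flooding.

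- From $3$, it moves to $3$, $2$ or $1$ with probabilities $\rho^3$, $3(1-\rho)\rho^2$ and $3(1-\rho)^2\rho$.
- From $2$, it moves to $2$ or $1$ with probabilities $\rho^4$ and $2\rho^2(1-\rho^2)$.
- From $1$, it stays at $1$ with probability $\rho^3$.

Induction on $k$ and a union bound over the two cliques give
$$F_e(k)\le2\big[1+3(1-\rho)(3+\rho)\rho^{-2}k\big]\rho^{3k}.$$

Let $\rho=0.2$ and $\tau=4$. A pivot occurs if both ends of the bridge hear their three clique neighbours within two rounds, and the bridge works in rounds 3 and 4. This has probability $0.96^6\cdot0.8^2>0.5009$. The table compares the pivot protocol with the bound (5) for independent one-way links on the same graph, both at $P_{\rm adopt}\ge1/2$.

| $T$ | Pivot protocol, acknowledged links | Any safe protocol, one-way links |
|---|---|---|
| 10 | $P_{\rm split}\le6.1\times10^{-10}$ | $P_{\rm split}\ge5.1\times10^{-8}$ |
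| 14 | $P_{\rm split}\le4.2\times10^{-18}$ | $P_{\rm split}\ge8.1\times10^{-11}$ |

For this graph, Proposition 6 gives the tradeoff $A=(3-B)/2$ for $1\le B\le3$.

## 6. Conclusion

On a fixed network with independent loss rates below one half, all-or-none adoption is, up to a constant factor, exactly as reliable as flooding from the receivers of the best link. Acknowledgements let the two ends of that link act as one member, and no protocol gains more than a constant factor beyond this. For acknowledged links with a common loss rate of at most one half, staggered pivot deadlines attain the exact tradeoff between the split and miss exponents.

We have not optimized how the constants depend on the network. For loss rates above one half, the optimal exponent on graphs not covered by Proposition 7(b) remains open.
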